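\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ts}{T_{\mathrm{suc}}}
\newcommand{\Tp}{T_{\mathrm{sim}}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\RM}{R_{\mathrm{MN}}}

\begin{document}

\title{Random Topology Costs an Additive Constant\\ in Coded Caching with Many Servers\\ and Spare Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching is considered in a network of $P$ servers and $K$ users, where each user hears $\rho$ servers drawn at random after the placement. Under successive transmission, the known scheme is up to $P/\rho$ times slower than a single server. It is shown that spare storage removes this factor in the \textit{many-server limit}, where $P\to\infty$ with $\alpha=\rho/P$ and $K$ fixed. If $\rho$ servers can together hold $1+\epsilon$ times the library, for any $\epsilon>0$, then every linear single-server scheme can be emulated with an \textit{additive} penalty of at most $(1+\epsilon)(1-\alpha)/(\epsilon\alpha^2)$ in average latency. The penalty does not depend on the number of users, the number of files, or the cache size. In the same limit, with at least as many files as users, cache fraction $\mu\le 1/2$, and total storage redundancy $\delta\le1$, the optimal average successive latency over all schemes is shown to be $\min\{K,\,1/\mu+1/(\alpha\delta)\}$ within a factor $O(1+\delta\log(1/\alpha))$. Weaker explicit bounds are given for finite networks.
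\end{abstract}

\section{Introduction}

Coded caching lets one broadcast serve many different requests \cite{mn}. If each of $K$ users caches a fraction $t/K$ of the library, with $t$ an integer, a single server needs to send only $\RM=(K-t)/(t+1)$ files. This gain relies on all users hearing the same transmission. When content is stored at small base stations (SBSs), as in femtocaching \cite{femto}, each station holds a small part of the library and reaches only some of the users.

Mital, G\"und\"uz and Ling \cite{mgl} introduced a model for this conflict. Each user connects to $\rho$ of $P$ servers, chosen at random after all memories have been filled. Their scheme stores the library with a maximum distance separable (MDS) code. With connectivity $\alpha=\rho/P$, and a fraction $1/\rho$ of the library at each server, its average latency under successive transmission is \cite[Cor.~7]{mgl2}
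\begin{equation}\label{eq:mgl}
\RM\,\frac{1-(1-\alpha)^{t+1}}{\alpha}.
\end{equation}
For large $t$ this is $1/\alpha$ times the single-server latency. They narrow the gap with additional server storage, sending each multicast message from a minimum cover of its users, and analyze this method as $P\to\infty$ with $\alpha$ fixed \cite[Sec.~IV-B]{mgl2}. However, increasing the storage by a fixed factor leaves the loss $1/\alpha$ intact as $t$ grows (Section~\ref{s:disc}). The basic question remains: how much latency must be paid for distributed storage under a random topology, and how much storage buys it back?

We answer this question in the same many-server limit. Our main result, Theorem~\ref{th:add}, is that \textit{any} fixed percentage of spare storage turns the multiplicative loss into an additive one. It applies to every linear single-server scheme. Hence, whenever the single-server latency is large, the random network attains it to first order. With simultaneous transmission, the network is then faster by the full factor $P$.

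We also determine how the latency depends on the storage. Let $\mu$ be the cached fraction of the library, and let a user and its $\rho$ servers together have room for $1+\delta$ libraries. For $\mu\le1/2$, $\delta\le1$, and at least as many files as users, Theorem~\ref{th:order} shows that the optimal successive latency in the many-server limit is
\[
\min\Big\{K,\ \frac1\mu+\frac1{\alpha\delta}\Big\}
\]
within a factor $O(1+\delta\log(1/\alpha))$. The lower bound allows coded placement and nonlinear operations. Both results let $P$ grow with $K$ fixed. Theorem~\ref{th:finite} gives weaker bounds for finite networks, including networks with far more users than servers.

Our schemes first send the single-server broadcast without regard to who hears which part. What the users overhear then acts as a second cache, and a short coded round supplies what they missed. This use of overheard packets comes from the erasure broadcast channel with feedback \cite{wang,ggt}. The closest precedent is due to Ghorbel, Kobayashi and Yang \cite{gky}, who combine it with caching and obtain the latency $\sum_{k=1}^K(1-\mu)^k/(1-(1-\alpha)^k)$ at erasure probability $1-\alpha$. Their transmitter holds the whole library and can retransmit anything. Here each server holds a vanishing fraction of it, chosen before the topology is known, and our work lies in making the coded round possible with so little storage. For Theorem~\ref{th:add} we view that round as the repair \cite{dimakis} of many servers at once, using the MDS array codes of Ye and Barg \cite{yb}.

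In other related work, Bayat, Wan and Caire \cite{bwc} optimize the routing of multicast messages over general topologies. Combination networks are treated with MDS codes in \cite{zy} and with interference elimination in \cite{wtjp}. These models have a central server with the entire library. Finally, \cite{mgl2} gives an optimality result for its scheme under uncoded caches and MDS storage. Theorem~\ref{th:add} shows that, with spare storage, such a result cannot extend to all MDS array codes and all delivery methods.

\textbf{\textit{Notations}}. We write $[n]=\{1,\ldots,n\}$ and $(x)_+=\max\{x,0\}$. For a set $\mathcal{A}$, $X_{\mathcal{A}}$ is the tuple $(X_a)_{a\in\mathcal{A}}$. Logarithms are in base two, $1/0=\infty$, and sizes are measured in files.

\section{System Model}

We use the model of \cite{mgl,mgl2}. The library $W$ consists of $N\ge K$ independent uniform files $W_1,\ldots,W_N$ of $F$ bits each. In the placement phase, server $p\in[P]$ stores a function $Y_p$ of $W$ with $M_SF$ bits, and user $k\in[K]$ caches a function $V_k$ of $W$ with $M_UF$ bits.

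Afterwards, each user $k$ independently connects to a uniformly random set $\cZ_k$ of $\rho$ servers, and requests file $d_k$. Let $\cK_p=\{k:p\in\cZ_k\}$. All nodes learn the topology and the demand vector $\mathbf{d}$. Server $p$ computes from $Y_p$ a message $X_p$ of $R_pF$ bits, which is heard by $\cK_p$. The rate $R_p$ may depend on the topology, but must suffice for every $\mathbf{d}$. User $k$ decodes $W_{d_k}$ from $(X_{\cZ_k},V_k)$. The error probability must vanish as $F\to\infty$ for every topology and demand, and $o(F)$ terms in all sizes are ignored.

The optimal average latencies for successive and simultaneous transmission are
\[
\Ts=\inf\E\sum_pR_p,\qquad \Tp=\inf\E\max_pR_p,
\]
with the infima taken over all schemes. We say that a scheme has \textit{balanced latency} $B$, a function of the topology, if $R_p\le B/P$ for every $p$. Then
\begin{equation}\label{eq:bal}
\Ts\le P\,\Tp\le\E B.
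\end{equation}
We use the normalized parameters
\[
\alpha=\frac\rho P,\quad\mu=\frac{M_U}N,\quad\sigma=\frac{\rho M_S}N,\quad\delta=\mu+\sigma-1 .
\]
Decoding requires the \textit{redundancy} $\delta$ to be nonnegative. In the \textit{many-server limit}, $K,N,\mu,\sigma$ and a rational $\alpha\in(0,1)$ are fixed, and $P\to\infty$ with $\alpha P$ an integer. We write $\Tb=\limsup_{P\to\infty}\Ts$.

Our benchmark is a single server that holds the library and is heard by everyone. Let $\RM$ be the piecewise linear interpolation of $(K-t)/(t+1)$, $t=0,\ldots,K$, evaluated at $t=K\mu$. It lies between $K(1-\mu)/(1+K\mu)$ and $K/(\lfloor K\mu\rfloor+1)$, so
\begin{equation}\label{eq:mn}
\tfrac{1-\mu}2\min\{K,1/\mu\}\le\RM\le\min\{K,1/\mu\}.
\end{equation}
For $N\ge K$, the optimal worst-case single-server rate is at least $\RM/2.01$ \cite{yma2}, and equals $\RM$ under uncoded placement \cite{wtp,yma}. A single server could broadcast all of $X_1,\ldots,X_P$. Therefore
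\begin{equation}\label{eq:single}
\Ts\ge\RM/2.01,
\end{equation}
and every scheme with uncoded user caches has $\sum_pR_p\ge\RM$.

A \textit{linear single-server scheme of rate $R_0$} splits each file into $\nu$ equal segments. Each cache holds at most $M_U\nu$ linear combinations of segments over a finite field, the broadcast for each $\mathbf{d}$ consists of at most $R_0\nu$ such combinations, and decoding is linear. The segments may be taken from any vector space over any extension field. Throughout, $R_0$ is the rate of an arbitrary such scheme. By \cite{mn}, memory-sharing and continuity, all our bounds hold with $R_0=\RM$.

\section{Storage and Delivery Scheme with Overhearing}\label{s:scheme}

We first describe the simplest version of the scheme, for $M_S=N/\rho+N/P$, that is, $\sigma=1+\alpha$. Other storage capacities are treated in Section~\ref{s:suc}.

\subsection{Server Storage Placement}

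Each segment is arranged as $P$ rows of $\rho$ symbols. Each row is encoded with a fixed linear $(P,\rho)$ MDS code. Server $p$ stores the $p$th coded symbol of every row, and also row $p$ itself.

In this scheme and its variants, a server applies the same linear map to every segment. It can therefore apply that map to any linear combination of segments. In particular, the servers can send their coded symbols of the entire broadcast, which everyone then decodes. This needs only $\sigma=1$ and has balanced latency
\begin{equation}\label{eq:plain}
B=R_0/\alpha.
\end{equation}

\subsection{User Cache Placement}

The caches are filled as in the single-server scheme. The decoder of user $k$ writes each of its $\nu$ requested segments as a combination of cached segments plus a combination of broadcast segments. Let $A_k$ be the list of these $\nu$ combinations of broadcast segments. It has size one, however large $R_0$ is, and delivering $A_k$ to user $k$ satisfies its demand.

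\subsection{Delivery Phase}

In the first round, server $p$ sends row $p$ of every broadcast segment. By linearity, the users in $\cK_p$ learn row $p$ of every segment of $A_1,\ldots,A_K$. The second round applies the delivery rule of decentralized coded caching \cite{mn2} to this side information, in the following form.

For a distribution $\pi$ on the subsets of $[K]$, define
\begin{align*}
\Phi(\pi)&=\sum_{\cU\ne\emptyset}\ \max_{j\in\cU}\pi(\cU\setminus\{j\}),\\
\Psi(\pi)&=\max_k\sum_{\cU\ni k}\ \max_{j\in\cU}\pi(\cU\setminus\{j\}).
\end{align*}
Let $\pi_\beta(\cT)=\beta^{|\cT|}(1-\beta)^{K-|\cT|}$. For $j\in\cU$ we have $\pi_\beta(\cU\setminus\{j\})=\pi_\beta(\cU)(1-\beta)/\beta$, and hence
\begin{equation}\label{eq:phi}
\Phi(\pi_\beta)\le\frac{1-\beta}\beta,\qquad\Psi(\pi_\beta)=1-\beta .
\end{equation}

\begin{lemma}\label{l:group}
Let each user $k$ want data $A_k$ of size $v$, split into equal pieces $A_{k,i}$, $i\in\mathcal{I}$. Suppose the users in $\cT_i$ know $A_{j,i}$ for all $j$, and let $\pi$ be the empirical distribution of $(\cT_i)_{i\in\mathcal{I}}$. The pieces $A_{k,i}$ with $k\notin\cT_i$ can be partitioned into $|\mathcal{I}|\Phi(\pi)$ groups, such that a user with a piece in a group knows all other pieces of that group. The sums of the groups have total size $v\Phi(\pi)$. Each user recovers its data from sums of total size at most $v\Psi(\pi)$.
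\end{lemma}

\begin{proof}
Fix $\cU\ne\emptyset$. For each $k\in\cU$, list the pieces $A_{k,i}$ with $\cT_i=\cU\setminus\{k\}$. Group the first entries of these lists, then the second entries, and so on. This gives $|\mathcal{I}|\max_{k\in\cU}\pi(\cU\setminus\{k\})$ groups with the stated property. User $k$ needs only the groups with $\cU\ni k$.
\end{proof}

Let $\hat\pi$ be the empirical distribution of $\cK_1,\ldots,\cK_P$. We apply Lemma~\ref{l:group} with $\cT_p=\cK_p$, where $A_{k,p}$ collects row $p$ of the segments of $A_k$. Each sum consists of linear combinations of library rows. Every server sends its coded symbols of these combinations, and every user decodes them. The two rounds together have balanced latency
\begin{equation}\label{eq:basic}
B=R_0+\Phi(\hat\pi)/\alpha .
\end{equation}

\begin{lemma}\label{l:conc}
$\E\|\hat\pi-\pi_\alpha\|_1\le\sqrt{2^K/P}$.
\end{lemma}

\begin{proof}
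Each $\cK_p$ has distribution $\pi_\alpha$. A user hears both of two given servers with probability at most $\alpha^2$, and neither with probability at most $(1-\alpha)^2$. Thus the events $\{\cK_p=\cT\}$, $p\in[P]$, have nonpositive pairwise covariances, and $\mathrm{Var}\,\hat\pi(\cT)\le\pi_\alpha(\cT)/P$. Sum the standard deviations over $\cT$ and use the Cauchy--Schwarz inequality.
\end{proof}

Consequently, in the many-server limit, the mean of any continuous function of $\hat\pi$ tends to its value at $\pi_\alpha$. By \eqref{eq:phi} and \eqref{eq:basic}, $\Tb\le R_0+(1-\alpha)/\alpha^2$ when $\sigma=1+\alpha$.

\section{Successive SBS Transmissions}\label{s:suc}

The uncoded copy of the library is not essential. An MDS code with arbitrarily little spare capacity also gives an additive gap.

\begin{theorem}\label{th:add}
Let $\sigma>1$, and let $R_0$ be the rate of any linear single-server scheme. In the many-server limit,
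\begin{equation}\label{eq:add}
\Tb\le R_0+\frac{\sigma}{\sigma-1}\cdot\frac{1-\alpha}{\alpha^2}.
\end{equation}
This is achieved with the user caches of that scheme and an MDS array code across the servers. In particular, under uncoded user caches, the optimal limiting latency is $\RM$ up to the additive term in \eqref{eq:add}.
\end{theorem}

\begin{proof}
Put $\kappa=\lceil\rho/\sigma\rceil$ and $z=\rho-\kappa-K+1$. Then $z/P\to\alpha(1-1/\sigma)>0$, so $z\ge1$ for large $P$.

\textit{Storage.} We use an evaluation form of the construction in \cite{yb}. Fix distinct field elements $x_{p,u}$ for $p\in[P]$ and $u\in\mathbb{Z}_z$. A segment is an array of polynomials $g_{a,b}$ of degree less than $\kappa$, indexed by $a\in\mathbb{Z}_z^P$ and $b\in[P]$. Server $p$ stores all the values $g_{a,b}(x_{p,a_p})$. This is a $(P,\kappa)$ MDS array code, and $N/\kappa\le M_S$.

\textit{First round.} For each broadcast segment and each $(a,b)$, the servers $b,\ldots,b+\kappa-1$, taken cyclically, send their values of $g_{a,b}$. Each server sends at most $R_0/P$.

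Let the piece $A_{k,p}$ consist of the corresponding values at server $p$ for the segments of $A_k$. These pieces have size $1/P$, they jointly determine $A_k$, and $A_{k,p}$ is known to $\cK_p$. Each piece is made of $\nu\kappa$ \textit{columns} of the form
\[
\big(g_a(x_{p,a_p})\big)_{a\in\mathbb{Z}_z^P},
\]
where every server $p'$ can compute $g_a(x_{p',a_{p'}})$.

\textit{Second round.} Lemma~\ref{l:group} partitions the missing pieces into $P\Phi(\hat\pi)$ groups. Consider one group $\{A_{k,p_k}:k\in\cU\}$. Take one column from each of its pieces, and denote the underlying polynomials by $g^k_a$. Let $a(p,u)$ be $a$ with its $p$th coordinate replaced by $u$. For every $a$ whose coordinates sum to zero in $\mathbb{Z}_z$, define
\[
r_a(x)=\sum_{k\in\cU}\sum_{u\in\mathbb{Z}_z}\frac{g^k_{a(p_k,u)}(x)}{x-x_{p_k,u}} .
\]
Each server $p\notin\{p_k:k\in\cU\}$ sends $r_a(x_{p,a_p})$. It can do so because every index $a(p_k,u)$ has $p$th coordinate $a_p$.

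Polynomial division gives
\[
r_a(x)=h(x)+\sum_{k,u}\frac{c_{k,u}}{x-x_{p_k,u}},
\]
where $\deg h\le\kappa-2$, and $c_{k,u}=g^k_{a(p_k,u)}(x_{p_k,u})$ is entry $a(p_k,u)$ of the column wanted by user $k$. All the quotients have merged into the single polynomial $h$, as in cross-subspace alignment \cite{jsj}.

User $k\in\cU$ knows $c_{j,u}$ for $j\ne k$, and subtracts those fractions. What remains has the known denominator $\prod_u(x-x_{p_k,u})$ and a numerator of degree at most $\kappa+z-2$. The user has at least $\rho-K=\kappa+z-1$ evaluations at distinct points, none of them a pole. It therefore recovers $c_{k,u}$ for all $u$. Every element of $\mathbb{Z}_z^P$ equals $a(p_k,u)$ for exactly one zero-sum $a$ and one $u$, so the user recovers its whole column. We repeat this for all columns of the group.

A server sends at most $z^{P-1}$ symbols to deliver columns of length $z^P$. It thus sends at most $1/(zP)$ per group, and the balanced latency is $R_0+P\Phi(\hat\pi)/z$. Lemma~\ref{l:conc} and \eqref{eq:phi} give \eqref{eq:add}. The last claim follows from the bound for uncoded caches stated after \eqref{eq:single}.
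\end{proof}

\subsection{Using the Spare Storage Efficiently}

For small $\alpha$, other storage codes reduce the penalty by a factor of nearly $1/\alpha$.

\begin{theorem}\label{th:eps}
Let $\sigma=1+\epsilon$, and let $R_0$ be the rate of any linear single-server scheme. In the many-server limit,
\begin{align}
\Tb&\le R_0+\frac4{\alpha\epsilon}+\frac2\alpha\log\frac\epsilon\alpha&&\text{if }\epsilon\ge\alpha,\label{eq:large}\\
\Tb&\le16R_0+\frac{52}{\alpha\epsilon}&&\text{if }0<\epsilon<\alpha.\label{eq:small}
\end{align}
\end{theorem}

\begin{proof}[Proof of \eqref{eq:large}]
We iterate the first round of Section~\ref{s:scheme}, each time doubling the number of servers that repeat a symbol. Let $L=\lfloor\log(1+\epsilon/\alpha)\rfloor\ge1$ and $s_j=2^{j-1}$.

A segment is an array indexed by $(i_1,\ldots,i_L,l)$, where $i_j\in[P]^{s_j}$ and $l\in[\rho]$. For each $(i_1,\ldots,i_L)$, server $p$ stores its MDS coded symbol of the row indexed by $l$. It also stores the whole row if $p$ occurs in some $i_j$. The stored fraction is at most $1/\rho+(2^L-1)/P\le\sigma/\rho$.

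A \textit{$j$-array} is a linear combination of subarrays of library segments, each obtained by fixing $i_1,\ldots,i_{j-1}$. Before round $j$ we maintain a list $\mathcal{L}_j$ of $j$-arrays, of total size $m_j$. We also maintain, for each user $k$, a list $A^j_k$ of linear combinations of members of $\mathcal{L}_j$. This list has size $v_j$, and the user can finish decoding once it learns the list. Initially $\mathcal{L}_1$ is the broadcast and $A^1_k=A_k$, so $m_1\le R_0$ and $v_1=1$.

In round $j\le L$, for each member of $\mathcal{L}_j$ and each $i\in[P]^{s_j}$, every server occurring in $i$ sends the subarray with $i_j=i$. It can compute this subarray from its uncoded rows. Each server sends at most $s_jm_j/P$.

The users in $\cT_i=\bigcup_{p\in i}\cK_p$ now know the part $i_j=i$ of every $A^j_k$. Let $\pi^j$ be the empirical distribution of these sets. The sums of Lemma~\ref{l:group} form $\mathcal{L}_{j+1}$, and those needed by user $k$, padded with zeros, form $A_k^{j+1}$. Thus
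\[
m_{j+1}=v_j\Phi(\pi^j),\qquad v_{j+1}=v_j\Psi(\pi^j).
\]
The members of $\mathcal{L}_{L+1}$ are combinations of rows, and are delivered to everyone through the MDS code. The balanced latency is $\sum_{j\le L}s_jm_j+m_{L+1}/\alpha$.

The distribution $\pi^j$ is that of the union of $s_j$ independent samples from $\hat\pi$. It is continuous in $\hat\pi$, and at $\hat\pi=\pi_\alpha$ it equals $\pi_{\beta_j}$ with $\beta_j=1-(1-\alpha)^{s_j}$. At that point \eqref{eq:phi} and $(1-\alpha)^{-s}\ge1+s\alpha$ give $v_j\le1$ and $m_{j+1}\le1/(s_j\alpha)$. Hence
\[
\Tb\le R_0+\frac{2(L-1)}\alpha+\frac1{s_L\alpha^2}.
\]
Finally, $\epsilon/(4\alpha)<s_L\le\epsilon/\alpha$.
\end{proof}

When $\epsilon<\alpha$, there is no room for even one extra copy of the library. We replace the copy by sparse linear combinations. These reveal each symbol to a fraction of order $\epsilon$ of the users, and otherwise carry almost no redundant information. The construction is in the spirit of low-density parity-check codes \cite{gallager}.

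\begin{lemma}\label{l:sparse}
Let $0<\epsilon<\alpha\le1/16$. There are integers $m$ and $J\le3m$, a number $\beta\ge\epsilon/52$, and families $\mathcal{F}_1,\ldots,\mathcal{F}_m$ of subsets of $[J]$ with the following property. Let $\cE\subseteq[J]$ contain each index independently with probability $\alpha$. Over every large enough finite field there are $J$ linear forms, called shares, in $y=(y_1,\ldots,y_m)$ and further variables $u$, such that:
\begin{enumerate}
\item $\Pr(\cE\in\mathcal{F}_j)=\beta$, and the shares in any member of $\mathcal{F}_j$ determine $y_j$.
\item With $y=0$, the mean rank $\bar r$ of the shares in $\cE$, as forms in $u$, satisfies $\bar r\ge\alpha J-\epsilon m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $w\ge1$ with $\alpha^{w+1}\le\epsilon/13<\alpha^w$. Put $s=\lfloor\epsilon/(13\alpha^{w+1})\rfloor$ and $\theta=s\alpha^{w+1}$. Then $1\le s<1/\alpha$ and $\epsilon/26<\theta\le\epsilon/13$.

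Let $G_\ell=2^\ell$ for $\ell<w$, and $G_w=\lceil s\alpha^{1-w}\rceil$. Identify $[m]$ with the grid $[G_1]\times\cdots\times[G_w]$. Introduce a variable $u_\Lambda$ for each axis-parallel line $\Lambda$, and let $\Lambda_\ell(j)$ be the line through $j$ in direction $\ell$. Each point $j$ has the share
\[
y_j+\sum_{\ell=1}^w\gamma_{j,\ell}\,u_{\Lambda_\ell(j)},
\]
with coefficients chosen below. Each $u_\Lambda$ is also a share, taken once in directions $\ell<w$ and $s$ times in direction $w$. Thus $J=m(1+\sum_{\ell<w}2^{-\ell}+s/G_w)\le3m$.

Let $\mathcal{F}_j$ consist of the sets that contain the share of $j$ and a copy of each $u_{\Lambda_\ell(j)}$. Put $\phi=1-(1-\alpha)^s$, so that $s\alpha-(s\alpha)^2/2\le\phi\le s\alpha$. Then $\beta=\alpha^w\phi\ge\theta/2$, which proves 1).

For 2), call a line \textit{free} if $\cE$ contains no copy of its variable. A point starts \textit{alive} if its share is in $\cE$. In steps $\ell=1,\ldots,w$, each free line in direction $\ell$ kills one of its alive points, if there is one, chosen uniformly at random. Let $\xi_\ell$ be the probability that a given point is alive after step $\ell$, so $\xi_0=\alpha$.

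The state of a point before step $\ell$ depends only on randomness within the subgrid that shares its coordinates $\ell,\ldots,w$. The points of a line in direction $\ell$ are therefore alive independently of one another, and of whether that line is free. A free line with $n$ alive points leaves at most $\binom n2$ of them alive. Hence
\[
\xi_\ell\le\xi_{\ell-1}\Big(\phi_\ell+\frac{G_\ell-1}2\,\xi_{\ell-1}\Big),
\]
where $\phi_\ell=\alpha$ for $\ell<w$ and $\phi_w=\phi$.

For $\ell<w$, the ratios $c_\ell=\xi_\ell/\alpha^{\ell+1}$ satisfy $c_0=1$ and $c_\ell\le c_{\ell-1}(1+(2\alpha)^{\ell-1}c_{\ell-1})$. By induction, $c_\ell\le2\exp(4\sum_{i\ge1}8^{-i})<4$. So $\xi_{w-1}\le4\alpha^w$, and
\[
\xi_w\le4\alpha^w(s\alpha+2s\alpha)=12\theta .
\]

Restrict the shares of the killed points to the variables of the lines that killed them. The resulting square matrix has distinct indeterminates $\gamma_{j,\ell}$ as its nonzero entries, and a nonzero diagonal. Its determinant is thus a nonzero polynomial. There are finitely many such matrices, so over a large field we can make all of them invertible.

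The rank of the shares in $\cE$ is then at least the number of killed points plus the number of lines that are not free. It falls short of $|\cE|$ by at most the number of surviving points plus the number of repeated copies in $\cE$. The latter has mean
\[
\frac m{G_w}(s\alpha-\phi)\le\frac{m(s\alpha)^2}{2G_w}\le\frac{m\theta}2 .
\]
Therefore $\alpha J-\bar r\le13\theta m\le\epsilon m$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:small}]
If $\alpha>1/16$, use \eqref{eq:plain}. Otherwise, take one instance of Lemma~\ref{l:sparse}, with its own variables $(y^i,u^i)$, for every $i\in[P]^J$. Assign its $\ell$th share to server $i_\ell$.

For any set $\cZ$ of $\rho$ servers and uniform $i$, the set $\{\ell:i_\ell\in\cZ\}$ is distributed as $\cE$. The shares assigned to $\cZ$ therefore have rank exactly $D=P^J\bar r$ in $u=(u^i)_i$. Over a large field we can substitute $u=Qy'$, with $y'$ of length $D$, so that the rank remains $D$ for every $\cZ$. Indeed, this only requires finitely many nonzero polynomials in the entries of $Q$ not to vanish.

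A segment now consists of $(y^i)_i$ and $y'$. It has $P^J(m+\bar r)$ entries, each of which is a row of $\rho$ symbols. A server stores its $JP^{J-1}$ shares, and its MDS coded symbol of each row $y^i_j$. The stored fraction is
\[
\frac{m/\rho+J/P}{m+\bar r}=\frac1\rho\cdot\frac{m+\alpha J}{m+\bar r}\le\frac{1+\epsilon}\rho .
\]

In the first round, each server sends its shares of all broadcast segments, which takes at most $3R_0/P$. The users in
\[
\cT_{i,j}=\big\{k:\{\ell:i_\ell\in\cZ_k\}\in\mathcal{F}_j\big\}
\]
learn entry $y^i_j$ of every segment of $A_1,\ldots,A_K$. The empirical distribution $\pi$ of these sets is a fixed polynomial function of $\hat\pi$. At $\hat\pi=\pi_\alpha$, different users see independent copies of $\cE$, so $\pi=\pi_\beta$.

Apply Lemma~\ref{l:group} to the $y$-parts of the $A_k$, and deliver the sums through the MDS code. User $k$ now knows the $y$-part of $A_k$, as well as the shares of $A_k$ assigned to $\cZ_k$. It solves for the $y'$-part. The balanced latency is at most $3R_0+\Phi(\pi)/\alpha$, so $\Tb\le3R_0+1/(\alpha\beta)$.
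\end{proof}

\subsection{The Storage--Latency Trade-off}

We next show that a latency of order $1/(\alpha\delta)$ is unavoidable when there are enough users. The proof uses conditionally independent copies, a device due to Zhang and Yeung \cite{zhy}.

\begin{lemma}\label{l:conv}
Let $N\ge K$, $\mu\le1/2$ and $\delta\ge0$. For every finite $P$ and $\rho$,
\[
\Ts\ge\frac1{272}\min\Big\{K,\frac1{\alpha\delta}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix a scheme and a topology, and consider only the first $n\le K$ users. Entropies are divided by $F$, and terms that vanish as $F\to\infty$ are omitted. By Fano's inequality, $H(W_{d_k}|X_{\cZ_k},V_k)=0$ for every $\mathbf{d}$, and hence $H(W|Y_{\cZ_k},V_k)=0$.

\textit{Case 1: $\delta>1/16$ or $N<16$.} Let $\mathcal{P}_k\subseteq\cZ_k$ be the servers heard by none of the other $n-1$ users. User $k$ can decode from $X_{\mathcal{P}_k}$, $Y_{\cZ_k\setminus\mathcal{P}_k}$ and $V_k$. Using all $N$ values of $d_k$ gives
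\[
\sum_{p\in\mathcal{P}_k}R_p\ge1-\mu-\frac\sigma\rho|\cZ_k\setminus\mathcal{P}_k| .
\]
The sets $\mathcal{P}_k$ are disjoint, and $\E|\cZ_k\setminus\mathcal{P}_k|\le\rho\alpha(n-1)$. Hence $\Ts\ge n(1/2-\sigma\alpha(n-1))$.

If $N<16$, then $n=1$ gives $\Ts\ge1/2\ge K/30$. If $\delta>1/16$, then $\sigma<17\delta$, and $n=\min\{K,\lfloor1/(4\sigma\alpha)\rfloor+1\}$ gives $\Ts\ge n/4$. Both bounds imply the claim.

\textit{Case 2: $\delta\le1/16$ and $N\ge16$.} Fix $\mathbf{d}$. We attach to each server a variable $C_p$, initially empty, and process users $k=1,\ldots,n$ in order.

At step $k$, write $C=C_{\cZ_k}$ for the current values. Let $Y_{>p}$ and $X_{>p}$ refer to the servers of $\cZ_k$ with index above $p$. For $p\in\cZ_k$, put
\[
\Theta_p=(Y_{>p},\,C_{\cZ_k\setminus\{p\}},\,V_k,\,W_{d_k}).
\]
Using fresh randomness, draw $\Theta'_p$ from the conditional law of $\Theta_p$ given $Y_p$. At the end of the step, append $\Theta'_p$ to $C_p$ for all $p\in\cZ_k$.

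Each $C_p$ is generated from $Y_p$ with its own randomness. This has two consequences. First, $(Y_p,C_p,\Theta'_p)$ and $(Y_p,C_p,\Theta_p)$ have the same law. Second,
\begin{equation}\label{eq:leak}
I(W;C)\le\sum_{p\in\cZ_k}I(Y_p;C_p)=:I_k .
\end{equation}

By the chain rule, step $k$ increases $\sum_pI(Y_p;C_p)$ by
\begin{align}
&\sum_{p\in\cZ_k}I(Y_p;\Theta_p|C_p)\nonumber\\
&\quad=\sum_{p\in\cZ_k}H(Y_p|C_p)-H(Y_{\cZ_k}|C,V_k,W_{d_k})\nonumber\\
&\quad\le(\sigma N-I_k)-(N-I_k-\mu N-1)=\delta N+1.\label{eq:cost}
\end{align}
The inequality uses \eqref{eq:leak} and the fact that $(Y_{\cZ_k},V_k)$ determines $W$.

Since $X_p$ is a function of $Y_p$, the same step increases $\sum_pI(X_p;C_p)$ by
\begin{align*}
\sum_{p\in\cZ_k}I(X_p;\Theta_p|C_p)&\ge\sum_{p\in\cZ_k}I(X_p;W_{d_k}|X_{>p},C,V_k)\\
&=H(W_{d_k}|C,V_k).
\end{align*}
Now average over independent uniform demands. The law of $(W,C,V_k)$ depends only on $d_1,\ldots,d_{k-1}$. The average of the last entropy over $d_k$ is therefore at least $H(W|C,V_k)/N\ge1-\mu-I_k/N$.

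Let $e_p$ be the average over demands of $I(Y_p;C_p)/N$ after step $n$. Put $q_p=|\cK_p\cap[n]|$ and $\delta'=\delta+1/N$. Since $R_p\ge I(X_p;C_p)$, and $I(Y_p;C_p)$ never decreases, we have
\[
\sum_pR_p\ge n(1-\mu)-\sum_pq_pe_p .
\]
Moreover $e_p\le\sigma/\rho$, and $\sum_pe_p\le n\delta'$ by \eqref{eq:cost}. For any integer $\lambda\ge1$ it follows that
\[
\sum_pq_pe_p\le\lambda n\delta'+\frac\sigma\rho\sum_p(q_p-\lambda)_+ .
\]
For integers $q\ge0$, the inequality $(q-2\lambda)(q-2\lambda+1)\ge0$ gives $(q-\lambda)_+\le q(q-1)/(4\lambda-2)$. Averaging over the topology, with $\E[q_p(q_p-1)]=n(n-1)\alpha^2$, yields
\[
\Ts\ge n\Big(1-\mu-\lambda\delta'-\frac{\sigma\alpha(n-1)}{4\lambda-2}\Big).
\]
Take $\lambda=\lfloor1/(4\delta')\rfloor\ge2$, so that $4\lambda-2\ge3\lambda\ge1/(2\delta')$. Take $n=\min\{K,\lfloor1/(17\alpha\delta')\rfloor+1\}$. As $\sigma\le17/16$, we get $\Ts\ge n/8$. Finally, $\delta'\le2\max\{\delta,1/N\}$ and $N\ge K$ give $n\ge\min\{K,1/(\alpha\delta)\}/34$.
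\end{proof}

\begin{theorem}\label{th:order}
Let $N\ge K$, $\mu\le1/2$ and $0\le\delta\le1$, and put
\[
T_0=\min\Big\{K,\ \frac1\mu+\frac1{\alpha\delta}\Big\}.
\]
For every finite network, $\Ts\ge T_0/281$. In the many-server limit,
\[
\Tb\le\Big(120+2\delta\log\frac1\alpha\Big)T_0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:mn} and \eqref{eq:single}, $\min\{K,1/\mu\}\le9\Ts$. Adding the bound of Lemma~\ref{l:conv} gives the first claim.

For the second, suppose first that $K<1/(\alpha\delta)$, so that $T_0=K$. Let all users cache the same fraction $(1-\sigma)_+\le\mu$ of each file, and store the rest with the $(P,\rho)$ MDS code. Serving the users one at a time takes at most $K$.

Now let $K\ge1/(\alpha\delta)$. Then both $\RM$ and $1/(\alpha\delta)$ are at most $T_0$, so it suffices to prove
\begin{equation}\label{eq:upper}
\Tb\le16\RM+\frac{104+2\delta\log(1/\alpha)}{\alpha\delta}.
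\end{equation}
If $\sigma<1$, cache the common fraction $1-\sigma$ as above. The users have room for a fraction $\delta/\sigma$ of the remainder, and \eqref{eq:mn} and \eqref{eq:plain} give balanced latency at most $\sigma^2/(\alpha\delta)$. If $1\le\sigma\le1+\mu$, then $\delta\le2\mu$, and \eqref{eq:plain} gives at most $2/(\alpha\delta)$. If $\sigma>1+\mu$, then $\epsilon=\sigma-1$ satisfies $\delta/2<\epsilon\le1$, and Theorem~\ref{th:eps} gives \eqref{eq:upper}.
\end{proof}

\section{Simultaneous SBS Transmissions}

Apart from serving the users one at a time, every scheme above was analyzed through its balanced latency. By \eqref{eq:bal}, the results therefore carry over without a separate load-balancing step.

\begin{corollary}
Under their respective assumptions, the upper bounds of Theorems~\ref{th:add} and~\ref{th:eps} hold with $\Tb$ replaced by $\limsup_{P\to\infty}P\,\Tp$. So does that of Theorem~\ref{th:order}, provided $K\ge1/(\alpha\delta)$. All lower bounds on $\Ts$ also hold for $P\,\Tp$.
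\end{corollary}

Thus, for fixed $\alpha$ and $\sigma>1$, and for $P$ large enough, the simultaneous latency is at most $(R_0+O(1))/P$. The speed-up is $P$ to first order in $R_0$, although each user hears only $\alpha P$ servers.

\section{Results and Discussions}\label{s:disc}

\textit{Comparison with minimum covers.} The scheme of \cite{mgl,mgl2} uses a $(P,\kappa)$ MDS code with $\kappa\ge\rho/\sigma$. For each set of $t+1$ users it selects $l$ servers, such that each of these users hears at least $\kappa$ of them. Its average successive latency is $\RM\,\E[l]/\kappa$.

Fix $0<\eta\le1$, and let $b$ count the servers heard by more than $(1+\eta)\alpha(t+1)$ of these users. Counting connections gives $\kappa\le(1+\eta)\alpha l+b$. By the Chernoff bound,
\[
\frac{\E[l]}\kappa\ge\frac{1-(\sigma/\alpha)e^{-\eta^2\alpha(t+1)/3}}{(1+\eta)\alpha}
\]
for every $P$. For fixed $\alpha$ and $\sigma$, the latency is therefore at least $(1-o(1))\RM/\alpha$ as $t\to\infty$. If also $\sigma>1$ and $\RM\to\infty$, Theorem~\ref{th:add} gives $\Tb\le(1+o(1))\RM$, with the same caches and the same storage capacity.

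\textit{Spare storage is necessary.} At $\sigma=1$ we have $\delta=\mu$. For $\mu\le1/2$ and $K\ge1/(\alpha\mu)$, Lemma~\ref{l:conv} gives $\Ts\ge\RM/(272\alpha)$. For small $\alpha$, the loss without spare storage is thus multiplicative for every scheme.

The additive term in \eqref{eq:large} also has the right order when $\alpha\le1/1088$ and $\alpha\le\epsilon\le1/\log(1/\alpha)$. It is then at most $6/(\alpha\epsilon)$. On the other hand, taking $\mu=\epsilon$ and $K$ large in Lemma~\ref{l:conv} gives $\Ts-\RM\ge1/(1088\alpha\epsilon)$.

\textit{Finite networks.} Lemma~\ref{l:conc} guarantees convergence only when $P$ is exponential in $K$. Smaller networks suffice if $t$ is small.

\begin{theorem}\label{th:finite}
Let $P\ge4$, $\rho<P$ and $M_S\ge N/\rho+N/P$, and let $R_0$ be the rate of any linear single-server scheme. With $n=\lfloor\frac12\log P\rfloor$ and $C=\binom P\rho$,
\begin{align}
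\Ts&\le P\,\Tp\le R_0+\frac2{\alpha^2}\Big\lceil\frac Kn\Big\rceil,\label{eq:f1}\\
\Ts&\le R_0+\frac{1-\alpha}\rho\Big(K+\sqrt{(\rho+1)KC}\Big).\label{eq:f2}
\end{align}
\end{theorem}

\begin{proof}
Use the placement and the first round of Section~\ref{s:scheme}.

For \eqref{eq:f1}, run the second round separately for $\lceil K/n\rceil$ sets of at most $n$ users. For such a set, $\Phi$ is $n$-Lipschitz in the $\ell_1$ norm. Lemma~\ref{l:conc} gives $\E\Phi(\hat\pi)\le(1-\alpha)/\alpha+n2^{-n/2}\le2/\alpha$. As in \eqref{eq:basic}, each set adds at most $2/\alpha^2$.

For \eqref{eq:f2}, we group the pieces as in the multi-access scheme of \cite{mkr}. Fix a set $\cB$ of $\rho+1$ servers. For each $p\in\cB$, list the pieces $A_{k,p}$ of the users with $\cZ_k=\cB\setminus\{p\}$. Add the $\rho+1$ lists entry by entry, padding with zeros. Each user concerned has overheard all summands but its own, and every missing piece occurs for exactly one $\cB$.

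Only the servers in $\cB$ need to send their coded symbols, at a cost of $(\rho+1)/(\rho P)$ per sum. Each list length has mean $K/C$ and variance at most $K/C$. The longest list thus has mean length at most $K/C+\sqrt{(\rho+1)K/C}$. There are $C(P-\rho)/(\rho+1)$ sets $\cB$, and \eqref{eq:f2} follows.
\end{proof}

For fixed $\alpha$, \eqref{eq:f1} gives $\Ts\le(1+o(1))\RM$ whenever $t+1=o(\min\{K,\log P\})$. For fixed $P$, $\rho$ and integer $t$, with $K\to\infty$, \eqref{eq:f2} bounds the limiting ratio $\Ts/\RM$ by $1+(1-\alpha)(t+1)/\rho$. This is close to one when $t\ll\rho$, whereas the ratio in \eqref{eq:mgl} is close to $1/\alpha$ when $t\gg1/\alpha$.

\section{Conclusions}

In the many-server limit, any fixed percentage of spare storage lets a randomly connected network emulate a linear single-server scheme at an additive cost. For $N\ge K$, $\mu\le1/2$ and $\delta\le1$, the optimal successive latency in this limit has been determined within a factor $O(1+\delta\log(1/\alpha))$, which is an absolute constant when $\delta\log(1/\alpha)\le1$.

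We do not know whether the logarithmic term is needed. We also do not know whether an additive gap independent of $K$ is possible when $P$ is polynomial in $K$. Our schemes split files into very many parts, and we have not tried to reduce this number.

\end{document}
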